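# Shift and Average: A Short Proof of Guaranteed Constraint Satisfaction for CASPER

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint layer is only as trustworthy as the proof that its outputs are valid. For the CASPER layer of Konathala, Andolfi and Giunchiglia, that proof combines an analysis of a surrogate projection for vanishing margin, the soundness of signed resolution, an extension lemma and an induction on the number of variables. In this paper we give a proof that (i) consists of one remark about averages and one equivalence about set intersections, (ii) uses no external result, and (iii) holds for every fixed margin $0<\epsilon\le1$, whatever the input. The remark is that, once the margin is subtracted from the target coordinate, the surrogate just replaces the largest entries of a vector by their mean. The same remark gives short proofs of the original results on surrogate error and candidate selection, and shows that the predicted assignment does not depend on the margin.

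## 1 Introduction

When a neural predictor must obey logical rules, one can append a layer that repairs its output. Such a layer is used for its guarantee, so the guarantee should be easy to check and should cover the parameter values used in practice.

CASPER [1] is a layer of this kind for categorical variables. It eliminates the variables offline from last to first. It then fixes them from first to last, correcting each predicted distribution so that an allowed value wins by a margin $\epsilon$. Its main guarantee, the correctness theorem [1, Theorem 6], says that as $\epsilon\to0^+$ the output satisfies any given finite, satisfiable set of signed clauses.

We present a shorter proof of this theorem, based on two observations. First, after a shift by $\epsilon$ in one coordinate, the correction averages the top entries of a vector, and their mean is at least every remaining entry. Second, a partial assignment falsifies a conflict clause exactly when it leaves no value for the next variable. The second observation is the classical principle of variable elimination [2, 3, 4], in a form that gives both of the required implications at once. **The complete proof is Appendices B and C.** Table 1 compares it with the original. Appendices D–F treat companion results of [1] and are not needed for the main theorem.

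**Table 1.** Ingredients of the two proofs of correctness.

| Step | In [1] | Here |
|---|---|---|
| The target value wins | Substitution in the closed form; two classes of coordinates | A mean is at least the least entry averaged |
| The output is a distribution | Explicit summation; assumes $\epsilon\le\hat y_t$ | Averaging preserves sums |
| Compilation does not fail | Cited soundness of signed resolution | Equivalence (7) |
| Inference does not get stuck | Separate argument by contradiction | The same equivalence |
| Stated range of the margin | $\epsilon\to0^+$ | Every $0<\epsilon\le1$ |

## 2 Problem Definition

**Notation.** Let $[h]=\{1,\dots,h\}$, let $\Delta([h])$ be the probability simplex in $\mathbb R^h$, and let $\mathbf e_t$ be the $t$-th unit vector. Norms are Euclidean, and $x_+=\max(x,0)$. Ties in $\arg\max$ and $\arg\min$ are resolved by one fixed priority order on the indices. For the main theorem, any deterministic rule will do.

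**Setting.** The variables $Y_1,\dots,Y_n$ are numbered according to an arbitrary chosen ordering, and $Y_i$ ranges over the nonempty set $[h_i]$. A *signed literal* $\mathcal S:Y_i$, with $\mathcal S\subseteq[h_i]$, asserts that $Y_i\in\mathcal S$. A *signed clause* is a disjunction of signed literals. Literals on the same variable are merged by taking the union of their sets, and the empty clause is false. We write $\mathbf p\models\Pi$ if the tuple of values $\mathbf p$ makes every clause of $\Pi$ true.

On input $\mathbf x$, a predictor returns $m_\theta(\mathbf x)=(\hat{\mathbf y}_1,\dots,\hat{\mathbf y}_n)$ with $\hat{\mathbf y}_i\in\Delta([h_i])$. A tuple of vectors *induces* the assignment formed by their argmaxes.

**The layer.** We recall the construction of [1]. For $\hat{\mathbf y}\in\Delta([h])$, a target $t\in[h]$ and a margin $\epsilon>0$, put $\mathcal A^t=\{j\ne t:\hat y_j\ge\hat y_t-\epsilon\}$. The *surrogate projection* $\tilde{\mathbf z}^t$ is

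$$
\tilde z^t_t=\frac{\hat y_t+\sum_{j\in\mathcal A^t}\hat y_j+|\mathcal A^t|\epsilon}{1+|\mathcal A^t|},\qquad
\tilde z^t_j=\tilde z^t_t-\epsilon\ \ (j\in\mathcal A^t),\qquad
\tilde z^t_j=\hat y_j\ \ \text{otherwise}.\tag{1}
$$

COMPILE starts from $\Pi_n=\Pi$. For $i=n,\dots,1$, let $\bar\Pi_i=\{(\mathcal S_j:Y_i)\vee\varphi_j\}_{j=1}^m$ be the clauses of $\Pi_i$ that mention $Y_i$, and set

$$
\mathrm{Confl}_i=\Big\{\bigvee_{j\in\mathcal J}\varphi_j\ \Big|\ \mathcal J\subseteq[m],\ \bigcap_{j\in\mathcal J}\mathcal S_j=\emptyset\Big\},\qquad
\Pi_{i-1}=(\Pi_i\setminus\bar\Pi_i)\cup\mathrm{Confl}_i.\tag{2}
$$

An intersection over no indices means $[h_i]$, so $\mathcal J=\emptyset$ never contributes. Each $\Pi_i$ mentions only $Y_1,\dots,Y_i$. COMPILE fails if $\Pi_0$ is unsatisfiable.

For a tuple $\mathbf p$ of length $i-1$, the *feasible set* is $\mathcal S_i(\mathbf p)=\{v\in[h_i]:(\mathbf p,v)\models\bar\Pi_i\}$. For $i=1,\dots,n$, given $\mathbf a_{<i}=(a_1,\dots,a_{i-1})$, INFER does the following.

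1. If $\arg\max\hat{\mathbf y}_i\in\mathcal S_i(\mathbf a_{<i})$, it outputs $\hat{\mathbf y}_i$.
2. Otherwise it applies (1) to $\hat{\mathbf y}_i$ and outputs $\tilde{\mathbf z}^{t^\star}$, where $t^\star=\arg\min_{t\in\mathcal S_i(\mathbf a_{<i})}\|\tilde{\mathbf z}^t-\hat{\mathbf y}_i\|^2$.
3. It sets $a_i$ to the argmax of the vector just output.

The $n$ output vectors form $\mathrm{CASPER}(m_\theta(\mathbf x))$, and they induce $\mathbf a=(a_1,\dots,a_n)$.

**Goal.** For satisfiable $\Pi$, we must show that this procedure is well defined and that $\mathbf a\models\Pi$.

## 3 CASPER by Shifting and Averaging

We first describe the correction of one distribution, and then the passage from one variable to the next.

### 3.1 Single Variable Case

Fix $\hat{\mathbf y}\in\Delta([h])$ and $\epsilon>0$. For a target $t$, define the shifted vector, its top block and the mean of that block:

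$$
\mathbf u^t=\hat{\mathbf y}-\epsilon\mathbf e_t,\qquad
\mathcal B^t=\{j:u^t_j\ge u^t_t\}=\mathcal A^t\cup\{t\},\qquad
\mu^t=\frac1{|\mathcal B^t|}\sum_{j\in\mathcal B^t}u^t_j.
$$

The first formula in (1) says that $\tilde z^t_t-\epsilon=\mu^t$. Hence (1) can be read as follows:

$$
\tilde{\mathbf z}^t-\epsilon\mathbf e_t\ \text{ is }\ \mathbf u^t\ \text{ with its entries on }\mathcal B^t\text{ replaced by their mean }\mu^t.\tag{3}
$$

**Lemma 1 (Margin).** *For all $j\ne t$ we have $\tilde z^t_t\ge\tilde z^t_j+\epsilon$. If $\epsilon\le1$, then also $\tilde{\mathbf z}^t\in\Delta([h])$.*

The proof is in Appendix B. The range of $\epsilon$ cannot be enlarged when $h\ge2$, since two probabilities differ by at most $1$.

Lemma 1 is all that the main theorem needs from this subsection. The next two propositions show what else (3) provides. Let

$$\mathcal C^t=\{\mathbf w\in\Delta([h]):w_t\ge w_j+\epsilon\text{ for all }j\ne t\}.$$

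**Proposition 1 (Exact projection and surrogate error).** *Let $0<\epsilon\le1$. Exactly one real number $\tau$ satisfies*

$$\tau-u^t_t=\sum_{j\ne t}(\hat y_j-\tau)_+.\tag{4}$$

*Define $\mathbf z^t$ by $z^t_t=\tau+\epsilon$ and $z^t_j=\min(\hat y_j,\tau)$ for $j\ne t$.*

*(i) The vector $\mathbf z^t$ lies in $\mathcal C^t$, and every $\mathbf w\in\mathcal C^t$ satisfies $\|\mathbf w-\hat{\mathbf y}\|^2\ge\|\mathbf w-\mathbf z^t\|^2+\|\mathbf z^t-\hat{\mathbf y}\|^2$.*

*(ii) The set $\mathcal M^t=\{j\ne t:\hat y_j\ge\tau\}$ is contained in $\mathcal A^t$. With $\mathcal W^t=\mathcal A^t\setminus\mathcal M^t$ and $g_j=\tau-\hat y_j$,*

$$\|\tilde{\mathbf z}^t-\mathbf z^t\|^2=\sum_{j\in\mathcal W^t}g_j^2-\frac1{1+|\mathcal A^t|}\Big(\sum_{j\in\mathcal W^t}g_j\Big)^2.\tag{5}$$

The proof is in Appendix D. Equation (4) can be rewritten as $(1+|\mathcal M^t|)\tau=u^t_t+\sum_{j\in\mathcal M^t}\hat y_j$. So $\mathbf z^t$ is given by (1) with $\mathcal M^t$ in place of $\mathcal A^t$, which is the fixed-point system of [1].

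By (i), $\mathbf z^t$ is the point of $\mathcal C^t$ nearest to $\hat{\mathbf y}$, and minimising over the allowed targets gives [1, Theorem 1]. Taking $\mathbf w=\tilde{\mathbf z}^t$ in (i) gives [1, Corollary 1]. Part (ii) is [1, Lemma 1 and Theorem 4].

**Proposition 2 (Selection for every margin).** *Let $0<\epsilon\le1$. Let $D(t)$ denote either $\|\mathbf z^t-\hat{\mathbf y}\|^2$ for all $t$, or $\|\tilde{\mathbf z}^t-\hat{\mathbf y}\|^2$ for all $t$. If $\hat y_s\ge\hat y_t$, then*

$$D(s)\le D(t)-2\epsilon(\hat y_s-\hat y_t).\tag{6}$$

*Consequently, $\arg\min_{t\in\mathcal S}D(t)=\arg\max_{t\in\mathcal S}\hat y_t$ for every nonempty $\mathcal S\subseteq[h]$.*

The proof is in Appendix E. This extends [1, Theorem 3] from $\epsilon\to0^+$ to all $0<\epsilon\le1$.

### 3.2 General Case

Arrange the partial assignments in a tree, with the empty tuple as root, and call a tuple of length $i$ *good* if it satisfies $\Pi_i$. Definition (2) makes a tuple of length less than $n$ good exactly when it has a good child. A satisfying assignment therefore makes the root good. By Lemma 1, INFER always moves from a good tuple to a good child.

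**Theorem 1 (Correctness).** *Let $\Pi$ be a finite, satisfiable set of signed clauses and let $0<\epsilon\le1$. For every variable ordering, predictor $m_\theta$ and input $\mathbf x$, COMPILE succeeds and INFER meets only nonempty feasible sets. The output $\mathrm{CASPER}(m_\theta(\mathbf x))$ consists of probability vectors, and the assignment it induces satisfies $\Pi$.*

The proof is in Appendix C. Since the statement covers all small $\epsilon$, it contains [1, Theorem 6].

**Example 1.** Let $h_1=h_2=3$, $\epsilon=0.1$, and let $\Pi$ consist of

$$\{1,2\}:Y_2\vee\{2,3\}:Y_1,\qquad\{2,3\}:Y_2\vee\{3\}:Y_1,\qquad\{1,3\}:Y_2\vee\{2\}:Y_1.$$

The only conflict uses all three clauses and gives $\Pi_1=\{\{2,3\}:Y_1\}$. Take $\hat{\mathbf y}_1=(0.6,0.3,0.1)$ and $\hat{\mathbf y}_2=(1,0,0)$, and break ties towards smaller indices.

At the first step the target is $2$. Shifting gives $(0.6,0.2,0.1)$, averaging gives $(0.4,0.4,0.1)$, and shifting back gives $(0.4,0.5,0.1)$. At the second step the feasible set is $\{2,3\}$ and the target is again $2$. The same operations turn $(1,0,0)$ into $(0.3,0.4,0.3)$. The induced assignment $(2,2)$ satisfies $\Pi$.

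We can also say which satisfying assignment is returned. Rank the values $t$ of $Y_i$ by decreasing score $\hat y_{i,t}$, resolving ties by the priority order.

**Corollary 1 (The induced assignment).** *Under the hypotheses of Theorem 1, $a_i=\arg\max_{t\in\mathcal S_i(\mathbf a_{<i})}\hat y_{i,t}$ for every $i$, and $\mathbf a$ is the lexicographically first satisfying assignment for these rankings. The same holds if INFER uses $\mathbf z^t$ instead of $\tilde{\mathbf z}^t$.*

The proof is in Appendix F. Thus the assignment and the feasible sets depend neither on $\epsilon$ nor on which projection is used. This contains [1, Corollary 2].

## 4 Comparative Analysis

**Correctness.** The original proof occupies Appendices D, K and M of [1]. Its logical part proves the two directions of an equisatisfiability lemma by different means, one through the soundness of iterated signed resolution and the other by contradiction. Here both directions come from one line, (7), and the resolution rule never appears.

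The numerical part in [1] computes with the closed form (1). Its comparison of coordinates is valid for any positive margin, but its proof of nonnegativity assumes $\epsilon\le\hat y_t$. This threshold depends on the input, and no positive margin meets it when $\hat y_t=0$, as in the second step of Example 1. Reading (1) as (3) removes both the computation and the assumption. In particular, Theorem 1 covers the fixed margin $10^{-3}$ used in the pathfinding experiments of [1].

**Companion results.** Here the saving is larger. In [1], the exact projection is derived from the Karush–Kuhn–Tucker conditions, followed by existence and uniqueness arguments over sorted entries. We use one monotone equation and one inner product. For the surrogate, candidate selection is proved in [1] through a chain of auxiliary multisets, with $\epsilon$ smaller than the gap between the two scores compared. We use one exchange of coordinates, for both projections and every margin.

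## 5 Related Work

The layer and the statements reproved here are due to Konathala, Andolfi and Giunchiglia [1]. We keep two devices from their proofs: the set $\mathcal K$ of clauses left unsatisfied by a partial assignment, and the exchange of two coordinates, which they apply to the exact projection. A similar exchange is used for sparse simplex projections in [9].

Eliminating variables from a clause set goes back to Davis and Putnam [2]. Dechter and Rish [3] showed that a satisfying assignment can then be built without backtracking, and bucket elimination [4] is the general framework. For signed clauses and their resolution calculi, see [5]. Stoian and Giunchiglia [6] use the same plan in a layer for disjunctions of linear inequalities. They describe each elimination step as existential quantification and prove a lexicographic optimality theorem, of which Corollary 1 is a categorical analogue. We claim no novelty for the elimination principle itself.

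Pooling entries into their mean is the basic operation of isotonic regression [7]. After our shift, the exact projection is isotonic regression for the order in which one coordinate dominates all others. The threshold equation (4) parallels the usual description of projection onto the simplex [8]. Our contribution is to put the surrogate of [1] in the pooled form (3) and to derive the guarantees from it for all margins.

## 6 Conclusions

The correctness of CASPER follows from two facts. Averaging the top entries of a vector keeps them on top, and a conflict clause is false exactly when the next variable has no feasible value. This gives a self-contained proof for every margin in $(0,1]$. One further exchange of coordinates identifies the prediction as the lexicographically first satisfying assignment.

## A Limitations

The original proof of correctness is already elementary. Ours shortens it and removes a restriction, but it still has one numerical and one logical step, as the layer does. As in [1], arithmetic is exact. We do not revisit the cost of compilation or the gradient results of [1].

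## B Proof of Lemma 1

**Statement.** *For all $j\ne t$ we have $\tilde z^t_t\ge\tilde z^t_j+\epsilon$. If $\epsilon\le1$, then also $\tilde{\mathbf z}^t\in\Delta([h])$.*

*Proof.* The entries of $\mathbf u^t$ on $\mathcal B^t$ are at least $u^t_t$ and the others are smaller, so the mean $\mu^t$ exceeds those others. By (3), the largest entry of $\tilde{\mathbf z}^t-\epsilon\mathbf e_t$ is therefore $\mu^t$, and it is attained at $t$. This is the first claim.

Averaging preserves sums, so the entries of $\tilde{\mathbf z}^t-\epsilon\mathbf e_t$ add up to $1-\epsilon$. If $\epsilon\le1$, their maximum $\mu^t$ is thus nonnegative. Hence the entries of $\tilde{\mathbf z}^t$, each of which is $\mu^t+\epsilon$, $\mu^t$ or some $\hat y_j$, are nonnegative and add up to $1$. ∎

## C Proof of Theorem 1

**Statement.** *For finite, satisfiable $\Pi$ and $0<\epsilon\le1$, the layer is well defined for every ordering and prediction, outputs probability vectors, and induces an assignment satisfying $\Pi$.*

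*Proof.* Fix a tuple $\mathbf p$ of length $i-1$ and, in the notation of (2), let $\mathcal K=\{j:\mathbf p\not\models\varphi_j\}$. Then $\mathcal S_i(\mathbf p)=\bigcap_{j\in\mathcal K}\mathcal S_j$, and $\bigvee_{j\in\mathcal J}\varphi_j$ is false at $\mathbf p$ exactly when $\mathcal J\subseteq\mathcal K$. Therefore

$$
\mathbf p\not\models\mathrm{Confl}_i
\iff\bigcap_{j\in\mathcal J}\mathcal S_j=\emptyset\ \text{ for some }\mathcal J\subseteq\mathcal K
\iff\mathcal S_i(\mathbf p)=\emptyset.\tag{7}
$$

Recall that a tuple of length $i$ is good if it satisfies $\Pi_i$. By (2), (7) and the definition of $\mathcal S_i$,

$$
\begin{aligned}
\mathbf p\text{ is good}&\iff\mathbf p\models\Pi_i\setminus\bar\Pi_i\ \text{ and }\ \mathcal S_i(\mathbf p)\ne\emptyset,\\
(\mathbf p,v)\text{ is good}&\iff\mathbf p\models\Pi_i\setminus\bar\Pi_i\ \text{ and }\ v\in\mathcal S_i(\mathbf p).
\end{aligned}\tag{8}
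$$

So every prefix of a good tuple is good. Since $\Pi=\Pi_n$ is satisfiable, the empty tuple is good, and COMPILE succeeds.

INFER starts at the empty tuple. From a good tuple $\mathbf p$ it sees a nonempty set $\mathcal S_i(\mathbf p)$, outputs a probability vector, and appends a value in $\mathcal S_i(\mathbf p)$. This holds by the test when the prediction is kept, and by Lemma 1 when it is corrected. By (8) the new tuple is good. After $n$ steps, $\mathbf a\models\Pi_n=\Pi$. ∎

## D Proof of Proposition 1

**Statement.** *Equation (4) has a unique root. The resulting $\mathbf z^t$ lies in $\mathcal C^t$ and satisfies the inequality in (i). Moreover, $\mathcal M^t\subseteq\mathcal A^t$ and (5) holds.*

*Proof.* The left side of (4) increases strictly from $-\infty$ to $\infty$, and the right side is continuous and nonincreasing. So there is exactly one root. Write $\mathbf z=\mathbf z^t$, $\mathbf v=\mathbf z-\epsilon\mathbf e_t$ and $\lambda_j=(\hat y_j-\tau)_+$. By (4),

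$$\hat{\mathbf y}-\mathbf z=\sum_{j\ne t}\lambda_j(\mathbf e_j-\mathbf e_t).\tag{9}$$

(i) By (9), the entries of $\mathbf v$ add up to $1-\epsilon\ge0$. The largest is $v_t=\tau$, so $\tau\ge0$ and $\mathbf z\in\mathcal C^t$. Since $z_j-z_t=-\epsilon$ whenever $\lambda_j>0$, every $\mathbf w\in\mathcal C^t$ satisfies

$$\langle\hat{\mathbf y}-\mathbf z,\mathbf w-\mathbf z\rangle=\sum_{j\ne t}\lambda_j(w_j-w_t+\epsilon)\le0.$$

Expanding $\|(\mathbf w-\mathbf z)-(\hat{\mathbf y}-\mathbf z)\|^2$ gives the inequality.

(ii) By (4), $\tau\ge u^t_t$, so $\mathcal M^t\subseteq\mathcal A^t$. Then (9) shows that $\mathbf v$ agrees with $\mathbf u^t$ off $\mathcal B^t$ and has the same mean $\mu^t$ on $\mathcal B^t$. By (3),

$$\|\tilde{\mathbf z}^t-\mathbf z\|^2=\sum_{j\in\mathcal B^t}(v_j-\mu^t)^2.$$

This is also the sum of squared deviations of the numbers $\tau-v_j$, $j\in\mathcal B^t$, from their mean. These $1+|\mathcal A^t|$ numbers equal $g_j$ on $\mathcal W^t$ and $0$ elsewhere, which gives (5). ∎

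## E Proof of Proposition 2

**Statement.** *For either projection, $\hat y_s\ge\hat y_t$ implies (6). On any nonempty set of targets, minimising $D$ selects the same index as maximising $\hat y_t$.*

*Proof.* We may assume $s\ne t$. Let $\mathbf z$ be $\mathbf z^t$ or $\tilde{\mathbf z}^t$, as appropriate, and obtain $\mathbf w$ by exchanging its coordinates $s$ and $t$. Since $z_t-z_s\ge\epsilon$,

$$\|\mathbf w-\hat{\mathbf y}\|^2=D(t)-2(z_t-z_s)(\hat y_s-\hat y_t)\le D(t)-2\epsilon(\hat y_s-\hat y_t).$$

It remains to show that $D(s)\le\|\mathbf w-\hat{\mathbf y}\|^2$. For the exact projection this follows from Proposition 1(i), because $\mathbf w\in\mathcal C^s$.

For the surrogate, $\mathcal B^s=\{j:\hat y_j\ge\hat y_s-\epsilon\}\subseteq\mathcal B^t$, and both $s$ and $t$ lie in $\mathcal B^t$. By (3), $\mathbf w-\epsilon\mathbf e_s$ equals $\mu^t$ on $\mathcal B^t$, and hence on $\mathcal B^s$. The mean minimises the sum of squared deviations, so

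$$\|\mathbf w-\hat{\mathbf y}\|^2\ge\sum_{j\in\mathcal B^s}(\mu^t-u^s_j)^2\ge\sum_{j\in\mathcal B^s}(\mu^s-u^s_j)^2=D(s).$$

This proves (6). Thus $\hat y_s>\hat y_t$ gives $D(s)<D(t)$. If $\hat y_s=\hat y_t$, applying (6) in both directions gives $D(s)=D(t)$. The minimisers of $D$ on $\mathcal S$ are therefore exactly the maximisers of $\hat y_t$ on $\mathcal S$, and the common tie rule selects the same one. ∎

## F Proof of Corollary 1

**Statement.** *With either projection, $a_i$ is the highest-ranked value in $\mathcal S_i(\mathbf a_{<i})$, and $\mathbf a$ is the lexicographically first assignment satisfying $\Pi$.*

*Proof.* Since $\mathbf z^t\in\mathcal C^t$, the proof of Theorem 1 also applies to the exact projection. In both versions $a_i$ is the highest-ranked value in $\mathcal S_i(\mathbf a_{<i})$. This is immediate when the prediction is kept, and follows from Proposition 2 when it is corrected.

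Let $\mathbf b\ne\mathbf a$ satisfy $\Pi$, and let $i$ be the first position where they differ. The prefix $(\mathbf a_{<i},b_i)$ of $\mathbf b$ is good, so $b_i\in\mathcal S_i(\mathbf a_{<i})$ by (8). Hence $a_i$ is ranked before $b_i$. ∎
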